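# Robust Distinct Elements on Well-Shaped Streams in Every Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of bits needed to count distinct entities in a stream of $m$ points in $\mathbb R^d$ with $O(\log m)$-bit coordinates and $d\le m^{O(1)}$. The stream is *well-shaped*: points of one entity are within distance $\alpha$, and points of different entities are more than $2\alpha$ apart. Chen and Zhang obtained a $(1+\epsilon)$-approximation in $O(1/\epsilon^2)$ words for constant $d$.

Let $\delta\ge 1/m$ be the failure probability and let $K=\epsilon^{-2}\log(1/\delta)$. We give a one-pass algorithm that uses $O(\min\{d,\log m\}\cdot(K+\log m))$ bits. We prove a matching lower bound whenever $\epsilon$ is below an absolute constant and $\log m\le K\le m^{0.99}$. In this range, noise therefore multiplies the cost of counting distinct elements by $\Theta(\min\{d,\log m\})$.

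Our update time is exponential in $\min\{d,\log m\}$. For constant $d$ and $\delta$, we achieve $O(\epsilon^{-2}+\log m)$ bits with constant expected amortized update time. We also give bounds for larger separation ratios.

## 1. INTRODUCTION

The space needed to count distinct elements in a stream, first studied by Flajolet and Martin [12], is well understood. Over a polynomial-size universe it is $\Theta(\epsilon^{-2}\log(1/\delta)+\log m)$ bits [3, 16, 17]. The optimal algorithms spend only a constant number of bits per sample, and they rely on all copies of an element having the same hash value. Chen and Zhang [7] introduced a *robust* version of the problem, in which copies are only close to each other. This paper asks:

> *How many more bits does it take to count entities when their copies are close rather than identical?*

**Motivation.** The main theorem of [7] uses $O(1/\epsilon^2)$ words, that is, $O(\epsilon^{-2}\log m)$ bits, and requires constant dimension. Feature vectors usually have many coordinates, and well-shaped data in high dimension was left open in [7, Section 2.2.2]. Moreover, to our knowledge, no lower bound for well-shaped data exceeded the noise-free one. It was thus unclear whether such noise costs anything at all.

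**Problem Definition.** We use the data model of [7].

**Definition 1.** *Fix a threshold $\alpha>0$ and a ratio $c\ge2$. A stream of points in $\mathbb R^d$ is $c$-separated if every pairwise Euclidean distance is at most $\alpha$ or greater than $c\alpha$. It is well-shaped if it is $2$-separated. In such a stream, being within distance $\alpha$ is an equivalence relation. Its classes are called groups, and their number is the robust $F_0$.*

Throughout, $m$ is a known, sufficiently large bound on the stream length, and $d\le m^{O(1)}$. The coordinates and $\alpha$ are $O(\log m)$-bit fixed-point numbers. We assume $1/m\le\epsilon\le1/2$, $1/m\le\delta\le1/3$ and $c\le m$. The current point is read-only. Our upper bounds count all other memory, including random seeds.

Let $L\in[2,m]$ bound the size of a group; the choice $L=m$ is no restriction. We write

$$K=\frac{\log(1/\delta)}{\epsilon^2},\qquad D=\min\{d,\lceil\log m\rceil\},\qquad B=1+\frac D{c^2}+\frac{\sqrt{D\min\{D,\log L\}}}{c}.$$

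**Our Contributions.**

1. We give a one-pass algorithm for well-shaped streams that uses $O(D(K+\log m))$ bits (Theorem 1). For constant $\delta$ this is at most $O(\epsilon^{-2}+\log m)$ words in any dimension. Its update time is exponential in $D$.

2. For $\epsilon\le1/4800$ and $K\le m^{0.99}$, we prove that $\Omega(DK)$ bits are necessary, even with a constant number of passes and groups of size at most two (Theorem 3). The algorithm is therefore optimal if in addition $K\ge\log m$. This last condition always holds when $\delta=1/m$.

3. In the setting of the main theorem of [7], we reduce the space from $O(\epsilon^{-2}\log m)$ to $O(\epsilon^{-2}+\log m)$ bits, with $O(1)$ expected amortized time per point (Theorem 2).

4. For $c$-separated streams the algorithm uses $O(BK+D\log m)$ bits. In particular $B=O(1)$ once $c\ge D$. For groups of bounded size, the complexity is $\Theta((1+D/c^2)K)$ under the conditions of item 2 and $K\ge D\log m$ (Corollary 1).

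**Related Work.** In high dimension, [7] uses $O(d/\epsilon^2)$ words when $c\ge d^{3/2}$, and $O(\epsilon^{-2}\log m)$ words when $c=\Omega(\log m)$. Those algorithms are faster than ours. The grid method was extended to sampling and sliding windows in [8]. Zhang [22] handles well-shaped data in any metric by storing $O(\epsilon^{-1}\sqrt{m\log(1/\epsilon)})$ points. MaxSketch [21] uses $O(K)$ real-valued Gaussian projections. It requires unit vectors for which the group radii, and the inner products between group centers, are $O(\epsilon/\log m)$.

The strongest general baseline we know is implicit in the work of Chakraborty, Vinodchandran and Meel [6]. Their algorithm only tests items for equality, so it runs on well-shaped data and stores $O(\epsilon^{-2}\log(m/\delta))$ points. With dimension reduction, this already gives $\epsilon^{-2}\,\mathrm{polylog}\,m$ bits. Our contribution is to find the exact order. We borrow from [6] the idea of representing an entity by its latest occurrence.

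Our algorithm uses several other known ideas:

- It samples balls, as in [1].
- It reduces to a stream with resets (see [10]) that resembles the bounded-deletion streams of [15]. The bounds of [15] carry extra logarithmic factors, including $\log(1/\epsilon)$.
- It avoids the $\log(1/\epsilon)$ factor with the telescoping sum of multilevel Monte Carlo [13].
- It reuses seeds through expander walks, as in [3].

Our hard instance is built from cosets of a linear code. This construction is due to Khot and Naor [18], and Andoni, Indyk and Krauthgamer [2] used it in communication complexity. Lemma 5 is a discrepancy argument in the spirit of [5]. For constant $\delta$, the passage from one instance to a sum of many is the gap-majority lemma of Sawettamalya and Yu [20]. We prove a version for our distributions that also yields the factor $\log(1/\delta)$ (Lemma 6), using the conditioning of [4].

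**Preliminaries.** We write $\log$ for the base-2 logarithm. A $(1+\epsilon)$-approximation of $a$ is a number within $\epsilon a$ of $a$. We let $n_t$ be the number of groups among the first $t$ points. Appendix C states the results that we use without proof.

## 2. WELL-SHAPED DATASETS IN ANY DIMENSION

### 2.1 The Algorithm

**The Idea.** Each arriving point paints a ball around itself and erases the paint nearby. At any time, each group then owns about one ball of paint, so it suffices to estimate the painted volume by sampling.

We store a sampled location only through a short fingerprint, and collisions between fingerprints bias the count. Making this bias smaller than $\epsilon$ directly would add $\log(1/\epsilon)$ bits to every sample. We instead correct it using geometrically fewer samples with increasingly long fingerprints.

**Painting.** Scale so that $\alpha=1$. Replace $c$ by $\min\{\lfloor c\rfloor,D+1\}$, which changes $B$ by at most a constant factor. If $d$ exceeds the target dimension of Fact 1, apply that projection. Except with probability $\delta/3$, it changes all distances by at most 1%. We fix such a projection and assume from now on that $d=\Theta(D)$.

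Let $\rho=1/(100c)$. Round each point to the lattice $(\rho/\lceil\sqrt d\rceil)\mathbb Z^d$, whose cubes have diameter at most $\rho$. Distances are now at most $1.1$ inside a group and greater than $0.9c$ between groups.

We call lattice points *keys*. Let $R=c/8$, and let $V$ be the number of keys within distance $R$ of a given key. For $j\ge0$ define

$$\tau_j=\min\Big\{1.1,\ \frac{16}{c}+16\sqrt{\frac{\log L+j+1}{d}}\Big\}.$$

In step $t$, the arriving point $x$ does two things, in this order.

- It *clears* each key $z$ with $R<\|z-x\|\le R+1.1$. The *grade* of this operation is the least $j$ with $\|z-x\|\le R+\tau_j$.
- It *sets* each key $z$ with $\|z-x\|\le R$. These operations have grade 0.

A *$j$-operation* is an operation of grade at most $j$. Let $T_j(t)$ be the set of keys that have received a $j$-operation by the end of step $t$. Let $A_j(t)$ consist of those whose last $j$-operation was a set. Note that $A_0(t)\supseteq A_1(t)\supseteq\cdots$.

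**Lemma 1.** *Let $a_t=Vn_t$. There is an integer $B'=O(B)$ such that for all $t$ and $j$,*

$$a_t\le|A_j(t)|\le(1+4^{-j})a_t,\qquad |T_j(t)|\le2^{B'(j+1)}a_t.\tag{1}$$

The proof is a volume calculation, given in Appendix A.

**Fingerprint Tables.** A *sketch* has a parameter $k$, which is a power of two, and we put $J=\log k$. It draws a 3-wise independent map $(f,h_0)$ from keys to $\{1,\dots,k\}\times\{0,1\}^w$, where $w$ is fixed later. It independently draws a pairwise independent map $s:\{1,\dots,k\}\to\{0,1\}^w$, and defines

$$h(u)=h_0(u)\oplus s(f(u)).$$

The map $h$ is also 3-wise independent. A key $u$ is *sampled at level $i$* if $h(u)$ begins with $i$ zeros.

Let $b_j=(B'+2)(j+1)$. For $r\ge0$ and $0\le j\le J$, the fingerprint $\phi_{r,j}(u)$ consists of $f(u)$ and the first $r+b_j$ bits of $h(u)$.

The *ideal table* $Q_{r,j}$ is a set of fingerprints, initially empty. It processes the $j$-operations on keys sampled at level $r+j$. Setting $u$ inserts $\phi_{r,j}(u)$, and clearing $u$ removes it.

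Let $Q'_{r,j-1}$ consist of the entries of $Q_{r,j-1}$ whose hash part begins with $r+j$ zeros, and let $Q'_{r,-1}=\emptyset$. The estimate at *base* $r$ is

$$Z_r=\sum_{j=0}^J2^{r+j}\big(|Q_{r,j}|-|Q'_{r,j-1}|\big).\tag{2}$$

**Table Storage.** The sketch is given nondecreasing bases $r_1,r_2,\dots$. During step $t$ it keeps only the tables with $r\ge r_t$. It gives $Q_{r,j}$ the capacity

$$\big\lfloor 2^{14}k\,(2/3)^{r-r_t+j}\big\rfloor.\tag{3}$$

An insertion that would exceed the capacity is refused. Tables of capacity zero take no memory.

**The Full Algorithm.** Let $k_0=2^{24}$, and let $k_1$ be the least power of two that is at least $k_0/\epsilon^2$. We replace each key by $k_1$ distinct copies, so that (1) holds with $a_t=k_1Vn_t$.

We run $O(\log m)$ *small* sketches with $k=k_0$, and $O(\log(1/\delta))$ *large* sketches with $k=k_1$. The seeds of each family come from an expander walk (Fact 3).

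**Algorithm 1.** Estimating robust $F_0$

1. Let $\theta_1$ be the least power of two that is at least $k_1V$.
2. In step $t$, feed the operations of the new point to every sketch. A sketch with parameter $k$ uses the base $r_t=\log(\theta_t/k)$.
3. Let $\tilde a_t$ be the median of $Z_{r_t}$ over the small sketches. Let $\theta_{t+1}$ be the least power of two that is at least $\max\{\theta_t,3\tilde a_t\}$. Abort if $\theta_{t+1}>8k_1Vm$.
4. After the last step $t$, output the median of $Z_{r_t}/(k_1V)$ over the large sketches.

### 2.2 The Analysis

**Correctness.** We first analyze the ideal tables, and then show that the capacities are harmless.

**Lemma 2.** *Fix $t$ and $r$ with $\mu=a_t/(k2^r)\le1$. After step $t$, the ideal tables satisfy*

$$\mathbf E|Z_r-a_t|\le\frac{20a_t}{\sqrt{\mu k}}.$$

*If $r=0$ and $|A_0(t)|=a_t$, the bound improves to $20a_t/\sqrt k$.*

*Proof.* We omit $t$ from the notation. Let $I_j(u)=1$ if $u\in A_j$ and no other key with the same value of $\phi_{r,j}$ receives a $j$-operation after the last set of $u$. Otherwise let $I_j(u)=0$. These indicators depend on $(f,h_0)$ but not on $s$.

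Since $b_j\ge j+1$, the fingerprint $\phi_{r,j}(u)$ determines whether $u$ is sampled at levels $r+j$ and $r+j+1$. Put $I_{-1}=0$ and $\Delta_j=I_j-I_{j-1}$. The $j$-th term of (2) is then

$$Z^{(j)}=2^{r+j}\sum_u\Delta_j(u)\,\mathbf 1[u\text{ is sampled at level }r+j].$$

Averaging over $s$ gives $\mathbf E[Z_r\mid f,h_0]=\sum_uI_J(u)$.

Let $C_j(u)$ count the keys of $T_j\setminus\{u\}$ that share the fingerprint $\phi_{r,j}(u)$. By (1), $\mathbf E\,C_j(u)\le\mu4^{-j-1}$. Hence

$$\mathbf E\Big|\sum_uI_J(u)-a\Big|\le4^{-J}a+2a\mu4^{-J-1}\le1.5a/k^2.\tag{4}$$

Now fix $j$. Let $N(u)$ count the keys of $A_0$ that agree with $u$ on $f$ and on the first $r+j$ bits of $h_0$. Given $(f,h_0)$, the contributions of different values of $f$ to $Z^{(j)}$ are pairwise independent. Bounding the variance of each by its second moment gives

$$\mathbf{Var}[Z^{(j)}\mid f,h_0]\le2^{r+j}\sum_u|\Delta_j(u)|\,N(u).$$

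Conditioned on the hash values of $u$ and of any one other key, $N(u)$ has expectation at most $2+2\mu\le4$, by 3-wise independence. Also, for $j\ge1$,

$$|\Delta_j(u)|\le\mathbf 1[u\in A_{j-1}\setminus A_j]+\mathbf 1[u\in A_j]\big(C_j(u)+C_{j-1}(u)\big).$$

Therefore

$$\mathbf E\,\mathbf{Var}[Z^{(j)}\mid f,h_0]\le4\cdot2^{r+j}\big(4^{1-j}a+2.5\,\mu4^{-j}a\big)=(16+10\mu)2^{r-j}a.\tag{5}$$

For $j=0$ the left side is at most $8\cdot2^ra$, so the final bound holds there too. The triangle inequality in $L_2$ now gives

$$\Big\|Z_r-\sum_uI_J(u)\Big\|_2\le\sqrt{26\cdot2^ra}\,\sum_{j\ge0}2^{-j/2}\le\frac{18a}{\sqrt{\mu k}}.$$

Adding (4) proves the first claim.

In the special case all the sets $A_j$ coincide, so the summand 16 disappears from (5). Moreover, $Z^{(0)}$ does not depend on $s$. The same calculation, with $\sqrt{\mu a}=a/\sqrt k$, proves the second claim. ∎

Call the bases $r_1\le\dots\le r_t$ *safe* if $a_{t'}\le k2^{r_{t'}}$ for all $t'\le t$. Algorithm 1 chooses its bases using the sketches themselves, so the next lemma covers all safe choices at once.

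**Lemma 3.** *Fix $t$ and $r$ with $a_t\le k2^r$. With probability at least $0.99$ over the seed, the following holds for every safe sequence with $r_t\le r$: after step $t$, the stored tables $Q_{r,0},\dots,Q_{r,J}$ equal the ideal ones.*

*Proof.* A stored table is always a subset of the ideal one. They are equal after step $t$ provided that the last set of each sampled key $u\in A_j(t)$ is not refused.

Let $t_u$ be the step of that set, and define $i=i(u)\ge0$ by $k2^{r-i-1}<a_{t_u}\le k2^{r-i}$. Safety implies $r-r_{t_u}\le i$. The capacity in that step is thus at least $\lfloor\Gamma\rfloor$, where $\Gamma=2^{14}k(2/3)^{i+j}$.

Let $X_u$ count the keys of $A_j(t_u)\setminus\{u\}$ sampled at level $r+j$. Clears precede sets within a step, so a refusal requires that $u$ is sampled and $1+X_u>\Gamma$. Call $(u,j)$ *bad* in this case. This event does not depend on the bases.

Fix $i$ and $j$, and put $\nu=2k2^{-i-j}\le\Gamma/4$. Let $t'\le t$ be the last step with $a_{t'}\le k2^{r-i}$. All keys of $A_j(t)$ with $i(u)=i$ lie in $A_j(t')$. By (1), the expected number of them that are sampled is at most $\nu$. Given that $u$ is sampled, $X_u$ has mean and variance at most $\nu$.

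If $\Gamma\ge4$, Chebyshev's inequality bounds the expected number of bad pairs with these values of $i,j$ by $\nu\cdot4\nu/\Gamma^2\le4\nu/\Gamma$. If $\Gamma<4$, this number is at most $\nu\le4\nu/\Gamma$. The expected total is at most

$$\sum_{i,j\ge0}2^{-11}(3/4)^{i+j}=2^{-7}<0.01.\qquad∎$$

Consider a step $t$ and a power of two $\theta\in[a_t,8a_t]$. There are at most four such $\theta$ for each $t$. Call a seed *good* for $(t,\theta)$ if, at base $r=\log(\theta/k)$, the event of Lemma 3 holds and the ideal estimate is accurate. Here accurate means relative error at most $1/4$ for a small sketch, and at most $\epsilon$ for a large one.

Since $\mu\ge1/8$, Lemmas 2 and 3 and Markov's inequality show that a seed is good with probability at least $0.9$. By Fact 3 and a union bound, the following both hold except with probability $2\delta/3$:

- for every $(t,\theta)$, most small sketches have good seeds;
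- for the last step $t$ and every $\theta$, most large sketches have good seeds.

In this event we claim that $a_t\le\theta_t\le8a_t$ for all $t$. This is clear for $t=1$. If it holds up to step $t$, then the bases are safe, so $|\tilde a_t-a_t|\le a_t/4$. Since $n_{t+1}\le2n_t$, we obtain

$$a_{t+1}\le2a_t\le3\tilde a_t\le\theta_{t+1}\le\max\{\theta_t,6\tilde a_t\}\le8a_t\le 8a_{t+1}.$$

Hence the algorithm does not abort, and its output is a $(1+\epsilon)$-approximation.

**Space and Time Complexities.** The entries of $Q_{r,j}$ come from a universe of size at most $U=k2^{b_j}$. A subset of size at most $\Gamma$ takes $O(\Gamma\log(2+U/\Gamma))$ bits if we encode the gaps between its elements. At most $i+1$ tables have $r-r_t+j=i$. By (3), one sketch therefore takes

$$\sum_{i\ge0}(i+1)\cdot O\big(k(2/3)^i\big)\cdot O\big(B(i+1)\big)=O(kB)$$

bits. All sketches together take $O(BK+B\log m)$ bits, and $B=O(D)$.

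Keys have $O(D\log m)$ bits. Every stored table has $r+b_j=O(D\log m)$, so $w=O(D\log m)$ suffices. By Facts 1–3, the seeds and the remaining working memory fit in $O(D\log m)$ bits; we regenerate the seeds one at a time along each walk. Finally, each point touches $2^{O(D\log c)}$ lattice points. We have proved the following.

**Theorem 1.** *There is a one-pass algorithm that, given a $c$-separated stream in $\mathbb R^d$ with groups of size at most $L$, outputs a $(1+\epsilon)$-approximation to the robust $F_0$ with probability $1-\delta$. It uses $O(BK+D\log m)$ bits and $2^{O(D\log c)}\,\mathrm{poly}(d,1/\epsilon,\log m)$ time per point. On arbitrary well-shaped streams the space is*

$$O\big(\min\{d,\log m\}\cdot(\epsilon^{-2}\log(1/\delta)+\log m)\big)\text{ bits}.$$

### 2.3 Constant Dimensional Euclidean Spaces

Now let $d=O(1)$ and $c=2$. We take $\tau_j=1.1$ for all $j$ and make no copies of keys. The proof of Lemma 1 then gives $|A_j(t)|=a_t=Vn_t$, with $V=O(1)$ and $B'=O(1)$. We use a single sketch with $k=\Theta(\epsilon^{-2}+\log m)$.

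The number of distinct rounded points lies between $n_t$ and $O(n_t)$. We track it by Fact 4, with independent randomness, after first inserting $O(\log m)$ dummy items. With probability $0.99$, this gives nondecreasing powers of two $\theta_t\ge k$ with

$$a_t\le\theta_t\le\max\{k,\ C(a_t+\log m)\}$$

for a constant $C$. We use the bases $r_t=\log(\theta_t/k)$ and choose $k\ge2C\log m$. Then either $r_t=0$ or $\theta_t\le2Ca_t$. In both cases Lemma 2 bounds the expected error by $O(a_t/\sqrt k)$. For a large enough constant in $k$, Markov's inequality and Lemma 3 bring the total failure probability to at most $0.03$.

Each point touches $O(1)$ keys, and each key is hashed in constant time. A key whose hash has $z$ leading zeros affects at most $(z+1)^2$ tables, which is $O(1)$ in expectation. We store each table using Fact 5. The universes have size $k^{O(1)}$, so the bookkeeping for the $O(\log^2k)$ tables takes $\mathrm{polylog}\,k$ bits.

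When $\theta_t$ grows, we rebuild the tables in $O(k)$ expected time. We abort if $\theta_t>\max\{k,2CVt\}$, which happens only if the tracking has failed. All rebuilding up to step $t$ thus costs $O(k\log(\theta_t/k))=O(t)$.

**Theorem 2.** *For well-shaped streams in constant dimension, there is a one-pass algorithm that outputs a $(1+\epsilon)$-approximation to the robust $F_0$ with probability $0.96$. It uses $O(\epsilon^{-2}+\log m)$ bits. After initialization, it takes $O(1)$ expected amortized time per point on a RAM with $\Theta(\log m)$-bit words.*

## 3. THE DEPENDENCE ON THE DIMENSION IS NECESSARY

### 3.1 The Hard Instance

**The Idea.** Alice holds the first half of the stream and Bob holds the second. Their points form $\Theta(K)$ distant blocks. In each block, either all of Bob's points are near-duplicates of Alice's, or none are. Telling these cases apart in one block reveals $\Omega(D/c^2)$ bits of information. We show that estimating $F_0$ forces this cost on a typical block.

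**Blocks.** A block is described by a finite vector space $H$ over $\mathbb F_2$ and two distributions $\nu_+,\nu_-$ on $H$ with disjoint supports. Draw a uniform $X\in H$, an independent uniform sign $\sigma$, and $E\sim\nu_\sigma$. Alice receives $X$ and Bob receives $Y=X+E$. The pair $(X,Y)$ determines $\sigma$.

Assume $K\le m$. Let $d_0$ be the largest even integer that is at most $\min\{d,\log(m/K)\}$. Put $\eta=1/(100c^2)$ and $\ell=\eta d_0/10$.

*The case $\ell\ge100$.* Choose a linear code $\mathcal C\subseteq\mathbb F_2^{d_0}$ of dimension $d_0/2$ such that both $\mathcal C$ and $\mathcal C^\perp$ have minimum distance greater than $d_0/10$. A random subspace works by a union bound, because at most $2^{0.47d_0}$ vectors have weight at most $d_0/10$. Let $H=\mathbb F_2^{d_0}/\mathcal C$, and define:

- $\nu_+$ to be uniform on the cosets with no vector of weight at most $d_0/10$;
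- $\nu_-$ to be the coset of a vector of independent Bernoulli$(\eta)$ bits, conditioned on having weight at most $2\eta d_0$.

Each player inserts all $N=2^{d_0/2}$ vectors of their coset, as points of $\{0,1\}^{d_0}\subseteq\mathbb R^d$. Let $\alpha=\lceil\sqrt{2\eta d_0}\rceil$, so that $(c\alpha)^2\le0.08d_0$.

If $\sigma=-1$, the two cosets are perfectly matched at distance at most $\alpha$. All other pairs, and all pairs when $\sigma=+1$, have squared distance greater than $(0.1-2\eta)d_0\ge0.095d_0$. We translate the $i$-th block by $i(d_0+1)$ along the first axis.

*The case $\ell<100$.* Let $H=\mathbb F_2$, let $\nu_-$ and $\nu_+$ be the point masses at $0$ and $1$, and put $\alpha=N=1$. In block $i$, a player holding the bit $x$ inserts the point $(2i+x)(\lceil c\rceil+1)$ on the first axis.

In both cases, $k$ independent blocks form a $c$-separated stream of length $2kN$, with groups of size at most two. Writing $S=\sum_i\sigma_i$, we have

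$$F_0=N(3k+S)/2.\tag{6}$$

### 3.2 The Analysis

**One Block.** Inner products and norms on $H$ use the uniform measure. Define $P_\pm g(x)=\mathbf E_{e\sim\nu_\pm}\,g(x+e)$. The following lemma is proved in Appendix B.

**Lemma 4.** *If $\ell\ge100$, then $\nu_+$ has density at most $2$, and $\|P_+-P_-\|_{2\to2}\le2^{-2\ell}$.*

**Lemma 5.** *Let $\ell\ge100$. Let $M$ be the transcript, including public coins, of a randomized protocol on one block. If $\sigma$ can be guessed from $M$ with error at most $0.1$, then*

$$I:=I(X;M\mid Y)+I(Y;M\mid X)\ge\ell/3.$$

*Proof.* By the rectangle property of protocols,

$$\Pr[M=\pi\mid x,y]=w_\pi f_\pi(x)g_\pi(y),$$

where $f_\pi,g_\pi\ge0$ have mean 1. Averaging over independent uniform $x,y$ gives $\sum_\pi w_\pi=1$. Let $\Pr_\pm$ denote probability given $\sigma=\pm1$. Then $\Pr_\pm[\pi]=w_\pi\langle f_\pi,P_\pm g_\pi\rangle$.

Condition on $\sigma=+1$, and let

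$$\Lambda=\log\frac{\Pr[M\mid X,Y]}{\Pr_+[M\mid Y]}=\log\frac{f_M(X)}{P_+f_M(Y)}.$$

Lemma 4 gives $P_+f_M\le2$, so $\Lambda\ge\log f_M(X)-1$. Since $\sigma$ is a function of $(X,Y)$,

$$\mathbf E\Lambda=I(X;M\mid Y,\sigma=+1)\le2I(X;M\mid Y).$$

Moreover, $\mathbf E\max\{-\Lambda,0\}\le\mathbf E\,2^{-\Lambda}\le1$. Apply Markov's inequality to $\max\{\Lambda,0\}$, and argue symmetrically for $g$. This gives

$$\Pr\nolimits_+\big[f_M(X)>2^\ell\text{ or }g_M(Y)>2^\ell\big]\le\frac{2I+2}{\ell-1}.\tag{7}$$

Obtain $\bar f_\pi,\bar g_\pi$ by replacing values above $2^\ell$ with zero. Their squared norms are at most $2^\ell$. By Lemma 4,

$$\Pr\nolimits_-[\pi]\ge w_\pi\langle\bar f_\pi,P_-\bar g_\pi\rangle\ge w_\pi\langle\bar f_\pi,P_+\bar g_\pi\rangle-w_\pi2^{-\ell}.$$

The terms $w_\pi\langle\bar f_\pi,P_+\bar g_\pi\rangle$ are at most $\Pr_+[\pi]$, and their total shortfall is the probability in (7). The total variation distance between the two laws of $M$ is therefore at most $(2I+2)/(\ell-1)+2^{-\ell}$. By assumption it is at least $0.8$. Since $\ell\ge100$, we get $I\ge\ell/3$. ∎

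**Many Blocks.** Now let $X=(X_1,\dots,X_k)$ and $Y=(Y_1,\dots,Y_k)$. Put $W_i=(X_{<i},Y_{>i})$ and $\kappa=1/1200$.

**Lemma 6.** *Let $0<\beta\le1$ and $\lambda=\beta^2k\ge1$. Suppose that a public-coin protocol communicates $b$ bits and that, on every valid input, Bob estimates $S$ to within $\kappa\beta k$ except with probability $e^{-20\lambda}$. Then we can fix the coins, an index $i$, and real functions $u,v$ so that the transcript $\Pi$ satisfies*

$$I(X_i;\Pi\mid W_i,Y_i)+I(Y_i;\Pi\mid W_i,X_i)\le6b/k,\tag{8}$$

$$\Pr\big[\,|\sigma_i+u(\Pi,W_i,X_i)-v(\Pi,W_i,Y_i)|\ge1/2\,\big]\le0.1.\tag{9}$$

*Proof.* For fixed coins, define

$$\psi_i=\ln\mathbf E\Big[\exp\Big(\beta\sum_{j>i}\sigma_j\Big)\ \Big|\ \Pi,Y,X_{\le i}\Big].$$

We first bound $\mathbf E\psi_0$, averaged also over the coins. Let $\hat S$ be Bob's estimate clipped to $[-10\beta k,10\beta k]$. It is determined by $\Pi$, $Y$ and the coins, so Jensen's inequality gives

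$$\mathbf E\psi_0\le\beta\,\mathbf E\hat S+\ln\mathbf E\,e^{\beta(S-\hat S)}.$$

The clipped value of $S$ has mean zero by symmetry. Hence $\beta\,\mathbf E\hat S\le\kappa\lambda+20\lambda e^{-20\lambda}\le2\kappa\lambda$.

When the protocol succeeds, $e^{\beta(S-\hat S)}\le e^{\kappa\lambda}+e^{\beta S-10\lambda}$. When it fails, $e^{\beta(S-\hat S)}\le e^{\beta S+10\lambda}$. The failure bound holds for each input, and $\mathbf E\,e^{\beta S}\le e^{\lambda/2}$. Thus

$$\mathbf E\,e^{\beta(S-\hat S)}\le e^{\kappa\lambda}+2e^{-9.5\lambda}\le e^{2\kappa\lambda}.$$

We can therefore fix the coins so that $\mathbf E\psi_0\le4\kappa\lambda$.

Let $\xi_i=\beta\sigma_i+\psi_i-\psi_{i-1}$. The tower rule gives $\mathbf E\,e^{\xi_i}=1$, and the sum of the $\xi_i$ is $\beta S-\psi_0$. Consequently

$$\sum_i\mathbf E\big[e^{\xi_i}-1-\xi_i\big]=\mathbf E\psi_0\le4\kappa\beta^2k.$$

The function $e^x-1-x$ is nonnegative, and it is at least $\beta^2/10$ when $|x|\ge\beta/2$. So at least two thirds of the indices satisfy $\Pr[|\xi_i|\ge\beta/2]\le120\kappa=0.1$.

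Each transcript corresponds to a rectangle of inputs. Given $(\Pi,Y,X_{\le i})$, the law of $X_{>i}$ is its law given $Y_{>i}$, restricted to Alice's side of that rectangle. It follows that $\psi_i$ depends only on $(\Pi,X_{\le i},Y_{>i})$. Hence $u=\psi_i/\beta$ and $v=\psi_{i-1}/\beta$ have the required form, and (9) holds for these indices.

Finally, $X_i$ is independent of $Y_{<i}$ given $(W_i,Y_i)$. Therefore

$$b\ge I(X;\Pi\mid Y)=\sum_iI(X_i;\Pi\mid Y,X_{<i})\ge\sum_iI(X_i;\Pi\mid W_i,Y_i).$$

The chain rule in reverse order gives the same bound for the terms $I(Y_i;\Pi\mid W_i,X_i)$. So at least two thirds of the indices satisfy (8), and some index satisfies both conditions. ∎

**The Reduction.** Let $\epsilon\le1/4800$, $\beta=4\epsilon/\kappa$ and $k=\lceil\log(1/\delta)/\beta^2\rceil$. Then $k=\Theta(K)$ and $2k\le K$, so the stream has length at most $m$. Also $1\le\lambda\le2\log(1/\delta)$.

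By (6), a $(1+\epsilon)$-approximation of $F_0$ determines $S$ to within $4\epsilon k=\kappa\beta k$. The median of a constant number of runs reduces the failure probability from $\delta$ to $e^{-20\lambda}$. A $p$-pass algorithm with $s$ bits thus gives a protocol for Lemma 6 with $b=O(ps)$.

Suppose first that $\ell\ge100$. The players embed a single block at the index $i$. They draw $W_i$ publicly. Alice privately draws $X_{>i}$ given $Y_{>i}$, and Bob privately draws $Y_{<i}$ given $X_{<i}$. They run the protocol, and then announce $\lfloor4u\rfloor$ and $\lfloor4v\rfloor$ modulo 16.

Outside the event in (9), the difference $\lfloor4v\rfloor-\lfloor4u\rfloor$ lies in $[4\sigma_i-2,4\sigma_i+2]$, so its residue determines $\sigma_i$. The announcements add at most 8 to each information term. Lemma 5 gives $6b/k+16\ge\ell/3$, and hence $b\ge k\ell/36$.

Now suppose that $\ell<100$. Given $(\Pi,W_i)$, the bits $X_i$ and $Y_i$ are independent. Let $e_X,e_Y\le1/2$ be the conditional probabilities of their less likely values. The alternating sum of $\sigma_i+u-v$ over the four values of $(X_i,Y_i)$ is $\pm4$, so one of these values lies in the event in (9). Hence

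$$0.1\ge\mathbf E[e_Xe_Y]\ge\tfrac12\mathbf E[e_X+e_Y]-\tfrac14.$$

One of $\mathbf E\,e_X$ and $\mathbf E\,e_Y$ is thus at most $0.35$. By concavity, the corresponding bit has conditional entropy below $0.94$. Then (8) gives $6b/k\ge0.06$.

In both cases $b=\Omega(k(1+\ell))$, which proves the following.

**Theorem 3.** *Let $\epsilon\le1/4800$ and $K\le m$. Consider a $p$-pass algorithm that outputs a $(1+\epsilon)$-approximation to the robust $F_0$ with probability $1-\delta$ on every $c$-separated stream in $\mathbb R^d$ with groups of size at most two. Even with free random bits, it needs*

$$\Omega\left(\frac Kp\Big(1+\frac{\min\{d,\log(m/K)\}}{c^2}\Big)\right)\text{ bits}.$$

When $K\le m^{0.99}$, the minimum above is $\Theta(D)$. Theorems 1 and 3 then give the following.

**Corollary 1.** *Let $\epsilon\le1/4800$ and $K\le m^{0.99}$.*

1. *If $K\ge\log m$, the one-pass space complexity of robust $F_0$ on well-shaped streams is*
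$$\Theta\big(\min\{d,\log m\}\cdot\epsilon^{-2}\log(1/\delta)\big)\text{ bits}.$$
2. *If $K\ge D\log m$ and $\log L=O(1+D/c^2)$, the complexity on $c$-separated streams with groups of size at most $L$ is $\Theta((1+D/c^2)K)$ bits.*

## 4. CONCLUSION

In the range of Corollary 1, near-duplicates multiply the space needed for distinct elements by $\Theta(\min\{d,\log m\})$. Several questions remain open. We do not know whether the additive term $D\log m$ is necessary when $D$ is unbounded. For large groups and unbounded $c$, our bounds on the cost per sample are $\Omega(1+D/c^2)$ and $O(1+D/c)$, which do not match. It would also be useful to attain Theorem 1 with update time polynomial in $D$. Finally, our results do not address streams that are not well-shaped.

## 5. REFERENCES

[1] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*, 2006.

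[2] A. Andoni, P. Indyk, and R. Krauthgamer. Earth mover distance over high-dimensional spaces. In *SODA*, 2008.

[3] J. Błasiok. Optimal streaming and tracking distinct elements with high probability. In *SODA*, 2018.

[4] M. Braverman and A. Rao. Information equals amortized communication. In *FOCS*, 2011.

[5] M. Braverman and O. Weinstein. A discrepancy lower bound for information complexity. In *RANDOM*, 2012.

[6] S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. Distinct elements in streams: An algorithm for the (text) book. In *ESA*, 2022.

[7] D. Chen and Q. Zhang. Streaming algorithms for robust distinct elements. In *SIGMOD*, 2016.

[8] J. Chen and Q. Zhang. Distinct sampling on streaming data with near-duplicates. In *PODS*, 2018.

[9] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

[10] E. Cohen, E. Gribelyuk, J. Nelson, and U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989, 2026.

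[11] M. Dietzfelbinger. Universal hashing and k-wise independent random variables via integer arithmetic without primes. In *STACS*, 1996.

[12] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *J. Comput. Syst. Sci.*, 31(2), 1985.

[13] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[14] D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM J. Comput.*, 27(4), 1998.

[15] R. Jayaram and D. P. Woodruff. Data streams with bounded deletions. In *PODS*, 2018.

[16] T. S. Jayram and D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*, 9(3), 2013.

[17] D. M. Kane, J. Nelson, and D. P. Woodruff. An optimal algorithm for the distinct elements problem. In *PODS*, 2010.

[18] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 334, 2006.

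[19] R. Raman and S. S. Rao. Succinct dynamic dictionaries and trees. In *ICALP*, 2003.

[20] P. Sawettamalya and H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396, 2026.

[21] N. Tsikouras, C. Caramanis, and C. Tzamos. MaxSketch: Robust distinct counting in streams via random projections. arXiv:2605.15571, 2026.

[22] Q. Zhang. Robust statistical analysis on streaming data with near-duplicates in general metric spaces. In *PODS*, 2025.

## APPENDIX

## A. PROOF OF LEMMA 1

Let $\omega(r)$ be the volume of a ball of radius $r$ divided by the volume of a lattice cube. Then $V\ge\omega(R-\rho)$, and a ball of radius $r$ contains at most $\omega(r+\rho)$ keys. Put $\Phi(s)=\exp(9d(s+2\rho)/c)$. Since $R-\rho\ge c/9$, for every $s\ge0$ we have

$$\omega(R+s+\rho)\le V\Big(1+\frac{s+2\rho}{R-\rho}\Big)^d\le V\Phi(s).\tag{10}$$

Let $x,y$ be points of one group, let $r=R+s$, and let $\tau=\tau_j$. We claim that

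$$\#\{\text{keys }z:\ \|z-x\|\le r,\ \|z-y\|>r+\tau\}\le V\Phi(s)\,e^{-32d/c^2}\,4^{-j}/L.\tag{11}$$

If $\tau=1.1$ or $x=y$, the set is empty. Otherwise $r\tau\ge2$. Let $v$ be the unit vector in the direction of $x-y$. Expanding $\|z-y\|^2$ shows that each key in the set satisfies $\langle z-x,v\rangle>r\tau/1.1-0.55$. Every point $z'$ of the cube centered at $z$ therefore satisfies

$$\|z'-x\|\le r+\rho,\qquad\langle z'-x,v\rangle>r\tau/1.1-0.55-\rho\ge(r+\rho)\tau/2.$$

This cap lies in a ball of radius $(r+\rho)\sqrt{1-\tau^2/4}$. The number of keys is thus at most $\omega(r+\rho)e^{-d\tau^2/8}$. Now (11) follows from (10) and $d\tau^2/8\ge32(d/c^2+\log L+j+1)$.

For each group $G$, let $y_G$ be its latest point. Since $2R+1.1\le0.9c$, no other group operates on a key within distance $R$ of $y_G$. These $n_t$ balls are disjoint and contained in $A_j(t)$, so $|A_j(t)|\ge a_t$.

Any other key of $A_j(t)$ was set by a point $x$ of some group $G$, and is farther than $R+\tau_j$ from $y_G$. Apply (11) with $s=0$, where $\Phi(0)=e^{0.18d/c^2}$, and sum over the at most $L$ points $x\in G$. Each group contributes at most $4^{-j}V$ such keys, and none if $\tau_j=1.1$. This proves the bounds on $|A_j(t)|$.

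A key receiving a $j$-operation from $G$ is within distance $R+\tau_j$ of some $x\in G$. By (10), at most $V\Phi(2\tau_j)$ such keys are within distance $R+2\tau_j$ of $y_G$. By (11) with $s=\tau_j$, at most $V\Phi(\tau_j)$ are not. Hence

$$\log\frac{|T_j(t)|}{a_t}\le\log\big(2\Phi(2\tau_j)\big)=O\Big(1+\frac d{c^2}+\frac{d\tau_j}c\Big).$$

If $\log L\le D$, bound $\tau_j$ by the second expression in its definition. Otherwise use $\tau_j\le1.1$. Since $d=\Theta(D)$, the right side is $O((j+1)B)$ in both cases. ∎

## B. PROOF OF LEMMA 4

The support of $\nu_+$ omits at most a $2^{-0.03d_0}$ fraction of $H$. So its density is at most 2, and its nontrivial Fourier coefficients have absolute value at most $2\cdot2^{-0.03d_0}$.

The characters of $H$ are indexed by $y\in\mathcal C^\perp$. Before conditioning, the Bernoulli vector has coefficient $(1-2\eta)^{|y|}\le e^{-\eta d_0/5}$ at each $y\ne0$. By a Chernoff bound, conditioning changes this by at most $2e^{-\eta d_0/3}$.

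The characters diagonalize both operators, and the operators agree on constants. Since $\eta\le1/400$ and $\ell\ge100$,

$$\|P_+-P_-\|_{2\to2}\le2\cdot2^{-0.03d_0}+e^{-\eta d_0/5}+2e^{-\eta d_0/3}\le5e^{-2\ell}\le2^{-2\ell}.\qquad∎$$

## C. MATHEMATICAL TOOLS

**Fact 1** ([9]). *For $d\le m^{O(1)}$, a suitably scaled $O(\log m)\times d$ matrix of $O(\log m)$-wise independent signs preserves the length of any fixed vector to within a factor $1\pm0.01$, with probability $1-m^{-4}$. Its seed has $O(\log^2m)$ bits.*

**Fact 2** ([11]). *Pairwise and 3-wise independent maps between $O(w)$-bit strings can be drawn with $O(w)$ uniform bits, and evaluated with $O(1)$ arithmetic operations on $O(w)$-bit integers.*

**Fact 3** ([14]). *A walk on an explicit constant-degree expander generates $q$ seeds of length $w$ from $O(w+q)$ random bits, in $O(w+q)$ space. For any fixed set containing at least $90\%$ of all seeds, more than half of the generated seeds lie in that set, except with probability $2^{-\Omega(q)}$.*

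**Fact 4** ([17], the rough estimator). *For a universe of size $U$, there is an algorithm with $O(\log U)$ bits and constant update and reporting time that has the following guarantee. With probability $1-o(1)$, it approximates the number of distinct items to within a constant factor at all times when that number is at least $\max\{8,\log U\}$.*

**Fact 5** ([19]). *A subset of size at most $\Gamma$ of a universe of size $U$ can be maintained in $O(\Gamma\log(2+U/\Gamma))$ bits, with $O(1)$ expected amortized time per insertion, deletion or membership query.*
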